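# Fitness Dynamics of the XCS Classifier System Under Condensation Are Universal and PSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The XCS classifier system ranks its rules by a fitness that is shared within each action set. The shares depend on the numerosities, which in turn depend on the fitness. The existing guarantee that this ranking settles cuts the feedback by replacing relative accuracy with absolute accuracy. We show that no general guarantee of this kind survives when the feedback is restored. We study XCS under condensation (no crossover or mutation), with roulette-wheel selection at every step. For every smooth vector field on a cube, we construct an input distribution for the OR function on which fitness differences between accurate, maximally general rules follow that field to any prescribed precision while they remain in the cube. With high probability, this holds over long runs of the stochastic algorithm itself, provided that the learning rate $\beta$ is small and the population size is at least $\beta^{-2}$. Deciding which of two rules is fitter after a given number of steps is PSPACE-hard when the numerical parameters are written in binary. In the large-population model we also locate the cause. The population always converges if fitness sharing and niche-size deletion are both removed, whereas either mechanism alone permits limit cycles and chaos.

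**INDEX TERMS** Computational complexity, fitness sharing, learning classifier system, population dynamics, relative accuracy.

## I. INTRODUCTION

Learning classifier systems solve a problem with a population of condition-action rules that is maintained by a genetic algorithm (GA). In XCS [1], [2], the best-studied system of this kind, the fitness of a rule reflects how accurately it predicts its reward. The fitness decides which rules reproduce, and so it shapes the rule set that is returned to the user.

The usual picture of XCS is that it first discovers accurate, maximally general rules and then settles on them. Kovacs's optimality hypothesis [3] expresses this picture. So does the practice of *condensation* [1], [3], in which the GA keeps running without crossover and mutation until the important rules stand out.

However, the fitness of a rule is not determined by that rule alone. It estimates a *relative* accuracy, which depends on the numerosities of all overlapping rules, and the GA changes those numerosities according to the fitness. Earlier results related to this feedback fall into three groups.

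- **Fitness without feedback.** Sugawara and Nakata [4], building on [5], showed under a mean-reward approximation that a better rule has a higher fitness after a finite number $\theta_F$ of updates. They substitute absolute for relative accuracy because they regard the numerosities as unpredictable, and they leave relative accuracy for future work. Earlier formal results are surveyed in [6].

- **Sharing and niches.** Horn, Goldberg, and Deb [7] analyzed equilibria of resource sharing between overlapping rules. Butz et al. modeled the evolutionary pressures of XCS [8] and the support of a niche [9]. Experiments show that overlap can prevent XCS from keeping an optimal population [10]. A divergence example is known for the reinforcement process in multistep tasks [11], but it does not concern numerosities.

- **Complex evolutionary dynamics.** Modified GAs can cycle or behave chaotically [12]. Competing species [13], Lotka–Volterra systems [14], and replicator dynamics [15] can imitate essentially arbitrary flows; see also [16] on noncomputability. We borrow from this literature the idea of placing a prescribed flow on an invariant manifold. Those constructions choose interaction functions or payoffs freely. In XCS the interaction law is fixed, and our construction gives all rules the same accuracy.

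To our knowledge, it has remained open whether the fitness ranking of XCS settles when relative accuracy is used, even after all the right rules have been found. We answer this question for condensation with roulette-wheel selection at every step.

1. In the large-population model, every trajectory converges if accuracy is absolute and deletion is uniform (Theorem 1, an instance of a known argument). If relative accuracy or niche-size deletion is used, a suitable input distribution makes the model imitate any given smooth flow on a cube (Theorem 2).
2. In that model with relative accuracy, the fitness of a rule can cross that of a slightly less accurate competitor infinitely often. Thus no $\theta_F$ exists in general (Corollary 1).
3. With a small learning rate and a large population, the standard stochastic XCS performs the same imitation on the OR function (Theorem 3). Predicting its fitness ranking is PSPACE-hard for parameters given in binary (Theorem 4).

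The difficulty is that overlap only makes rules compete, and this competition is nearly symmetric. We show that XCS breaks the symmetry by a small amount, and we amplify this defect along a chain of rules.

Section II describes XCS and its population model. Section III contains the construction and the proofs. Section IV discusses their meaning and limits, and Section V concludes.

## II. XCS AND ITS POPULATION MODEL

### A. XCS FRAMEWORK

We follow [2] for binary classification with rewards 0 and 1000 and a constant learning rate $\beta$.

#### 1) RULE FORMAT

A rule has a condition over $\{0,1,\#\}$ and an action. It stores a prediction, a prediction error $\epsilon$, a fitness $\hat F$, an action set size estimate $as$, and a numerosity $num$. Its absolute accuracy $\kappa$ is 1 if $\epsilon<\epsilon_0$ and $\alpha(\epsilon/\epsilon_0)^{-\nu}$ otherwise. The numerosities sum to $N$.

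#### 2) MECHANISM

In each step, the rules that match the input and advocate the executed action form the action set $\mathcal A$. Their predictions and errors are updated, and then

$$
\hat F\leftarrow\hat F+\beta\Big(\frac{\kappa\cdot num}{\sum_{j\in\mathcal A}\kappa_j\, num_j}-\hat F\Big),\qquad
as\leftarrow as+\beta\Big(\sum_{j\in\mathcal A}num_j-as\Big).\tag{1}
$$

The GA draws two parents from $\mathcal A$ with probabilities proportional to $\hat F$. Under condensation, each draw simply increases the parent's numerosity by one. Two copies are deleted from the whole population, with probabilities proportional to $num\cdot as$. This vote is enlarged for an experienced rule whose fitness per copy is below one tenth of the population mean. We call this the *deletion penalty*. It will not be triggered in the runs we analyze.

### B. POPULATION MODEL

#### 1) DEFINITION

A *niche system* consists of finitely many rules with accuracies $\kappa_i>0$ and a family of nonempty sets $S$ of rules, called *niches*, with weights $\pi_S>0$. Every rule lies in some niche, and the weights of repeated niches are added. A niche is a possible action set, and it occurs with probability $\pi_S/\Pi$, where $\Pi=\sum_S\pi_S$.

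Let $z_i>0$ be proportional to the numerosity of rule $i$. For any quantity $X_S$ attached to niches, put

$$
g_i=\sum_{S\ni i}\pi_S,\qquad \langle X\rangle_i=\frac1{g_i}\sum_{S\ni i}\pi_SX_S .
$$

Fix two switches $\sigma,\gamma\in\{0,1\}$ and define

$$
Z_S=\sum_{j\in S}z_j,\quad K_S=\sum_{j\in S}\kappa_jz_j,\quad
F_i=\kappa_iz_i\langle 1/K\rangle_i^{\sigma},\quad G_S=\sum_{j\in S}F_j,\quad s_i=\langle Z\rangle_i .\tag{2}
$$

The model is births minus deletions:

$$
\dot z_i=V_i(z):=F_i\sum_{S\ni i}\frac{\pi_S}{G_S}-\Pi\,\frac{z_is_i^\gamma}{\sum_jz_js_j^\gamma}.\tag{3}
$$

The standard XCS is $\sigma=\gamma=1$. In that case $F_i$ and $s_i$ are, up to the scale of $z$, the mean targets of (1). Lemma 5 will prove that the algorithm follows (3). Setting $\sigma=0$ gives each copy of a rule its absolute accuracy as fitness, in the spirit of [4]. Setting $\gamma=0$ makes deletion uniform over copies.

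The total $\sum_iz_i$ is conserved, and stability always refers to a fixed total. Rescaling all $z_i$ or all $\pi_S$ only changes the unit of time in (3).

#### 2) DERIVATION FOR THE SIMPLEST VARIANT

For $\sigma=\gamma=0$, (3) is a continuous-time form of Cover's algorithm [17]. We include the standard relative-entropy argument [18] for comparison.

**Theorem 1:** If $\sigma=\gamma=0$, every positive solution of (3) converges to a maximizer of the concave function $J(z)=\sum_S\pi_S\log K_S$ among nonnegative states with the same total.

*Proof:* Normalize $\Pi=\sum_iz_i=1$. Then $\dot z_i=z_i(\partial_iJ-1)$ and $z\cdot\nabla J=1$, so $\dot J=\sum_iz_i(\partial_iJ-1)^2\ge0$. For a maximizer $z^*$, let $E=\sum_iz_i^*\log(z_i^*/z_i)\ge0$. Concavity gives

$$
\dot E=-\nabla J\cdot(z^*-z)\le J(z)-J(z^*)\le0 .
$$

Hence $J(z^*)-J(z(t))\le E(0)/t$, and every limit point is a maximizer. Take $z^*$ to be a limit point. Then $E$ is nonincreasing and tends to zero along a subsequence, so $z(t)\to z^*$. $\square$

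## III. ANALYSIS

We now treat the other three variants together.

### A. PREPARATION

#### 1) ASSUMPTIONS

1. Crossover and mutation are off. The GA runs at every step with roulette-wheel selection. Inputs are independent and identically distributed, and actions are chosen uniformly at random.
2. In the model, each $\kappa_i$ is constant. It equals 1 everywhere except in Corollary 1(b). There it is computed, as in [4], from the limiting error $\epsilon_\infty(\phi)=2000\phi(1-\phi)$ of a rule with classification accuracy $\phi$.
3. In statements about the stochastic algorithm, labels are noise-free and each rule receives a constant reward. Each rule starts with its exact prediction and zero error, so $\kappa_i=1$ forever. Initially $\hat F_i=F_i(z)$ and $as_i=Ns_i(z)$, where $z=num/N$.

We write $|\cdot|$ for the maximum norm. The $C^1$ norm is the largest absolute value of a component or of one of its first partial derivatives. The letter $M$ denotes a large constant that may change between occurrences. Until the end of the proof of Theorem 2, neither $M$ nor the constants in $O(\cdot)$ depend on the small parameter $\eta$ introduced below.

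#### 2) BASIC INSIGHT

**Niche systems are OR problems.** Consider a niche system on rules $0,1,\dots,m$ in which rule 0 belongs only to the niche $\{0\}$. For the $m$-bit OR function, give the all-zero input probability $\pi_{\{0\}}/\Pi$. For every other niche $S$, give the indicator vector of $S$ probability $\pi_S/\Pi$.

The maximally general conditions on which OR is constant are $0\cdots0$ and, for each $i$, the condition with 1 in position $i$ and $\#$ elsewhere. Take each of them with both actions, and call the result the *OR population*. Covering and subsumption never alter it. Its action sets form two disjoint copies of the given niche system, one per action. We call this the *doubled system*. States that agree on the two copies remain so and follow (3) for the original system.

It therefore suffices to design niche systems. We start with a *base system*, which is a disjoint union of components of two types.

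- Type I has one rule $a$ and one niche $\{a\}$ of weight 1.
- Type II has two rules $b,\bar b$ and the niches $\{b\},\{\bar b\},\{b,\bar b\}$, weighted as in Table 1.

Write $y$ for the state of the base system. Let $y^*$ equal 1 on type I rules and be given by Table 1 on type II rules. Starred quantities are evaluated at $y^*$, and $\lambda_i=\langle1/G^*\rangle_i$. A type I rule has $F_a^*=s_a^*=\lambda_a=1$.

**TABLE 1.** Type II components. Here $x=\sqrt{19}-4\approx0.359$ and $w=(1+x)/(8x)$.

| | $\gamma=1$, $\sigma\in\{0,1\}$ | $\gamma=0$, $\sigma=1$ |
|---|---|---|
| Weights of $\{b\},\{\bar b\},\{b,\bar b\}$ | $9/16$ each | $w,\ 2w,\ w$ |
| $y_b^*=F_b^*$ | $3/4$ | $4wx\approx0.679$ |
| $y_{\bar b}^*$ | $3/4$ | $4w(1-x)\approx1.214$ |
| $F_{\bar b}^*$ | $3/4$ | $(3-x)/3\approx0.880$ |
| $\lambda_b$ | $1$ | $1/(2w)\approx1.056$ |
| $s_b^*$ | $9/8$ | not needed |

**Lemma 1:** The state $y^*$ is an equilibrium of the base system, and all eigenvalues of its Jacobian have negative real parts.

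*Proof:* We first check that the birth term of each rule equals $y_i^*(s_i^*)^\gamma$. Births sum to $\Pi$, so this makes (3) vanish. For type I both sides equal 1. For type II with $\gamma=1$ both equal $27/32$.

For type II with $\gamma=0$, let $X=y_b/(y_b+y_{\bar b})$. Then $F_b=(1+X)/2$ and $F_{\bar b}=(3-X)/3$. The component has total birth rate $4w$, of which $b$ receives the fraction $(3+X)/(9+X)$. This fraction equals $X$ at $X=x$, as required.

Next, linearize the ratio within each type II component. For $\gamma=0$, $\dot X$ is a positive multiple of $(3+X)/(9+X)-X$, whose derivative is negative. For $\gamma=1$, multiply $y_b^*$ by $1+e$ and $y_{\bar b}^*$ by $1-e$. To first order, the births of $b$ are multiplied by $1+e/3^{1+\sigma}$ and its deletions by $1+4e/3$, with opposite signs for $\bar b$. Thus $e$ decays. Changes in component totals affect both rules proportionally, so they do not enter these equations.

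The Jacobian is therefore block triangular, and it remains to treat the totals. Let component $C$ have total $y_C^*$ and total weight $\Pi_C$. Multiply its state by $1+e_C$, where $\sum_Cy_C^*e_C=0$. The linearized equation is

$$
y_C^*\dot e_C=-(1+\gamma)\Pi_C(e_C-\bar e),\qquad \bar e=\sum_C\Pi_Ce_C/\Pi .
$$

The derivative of $\sum_Cy_C^*e_C^2$ is $-2(1+\gamma)\sum_C\Pi_C(e_C-\bar e)^2$. Under the constraint, this is negative unless all $e_C$ vanish. $\square$

We now *split* some rules of the forms $a$ and $b$, but never $\bar b$. Splitting rule $i$ replaces it, in all its niches, by twins $i^+$ and $i^-$. We use the coordinates

$$
y_i=z_{i^+}+z_{i^-},\qquad \ell_i=\log(z_{i^+}/z_{i^-}),\qquad u_i=y_i^*\tanh(\ell_i/2),
$$

with $y_i=z_i$ for unsplit rules. The totals $y$ follow the base system, and each $\ell_i$ is constant. Since $F_i^*=y_i^*$ for every split rule, at $y=y^*$ we have

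$$
z_{i^\pm}=F_{i^\pm}=(y_i^*\pm u_i)/2.\tag{4}
$$

So $u_i$ is the fitness difference between the twins. We move it by adding *rare niches*, with weights $\eta^2w_S$ for bounded $w_S$. Put $e_i(S)=\mathbf 1[i^+\in S]-\mathbf 1[i^-\in S]$.

**Lemma 2:** On compact sets of positive states, the rare niches change $\dot y$ by $O(\eta^2)$, and

$$
\dot\ell_i=\eta^2\sum_{S\text{ rare}}w_Se_i(S)H_i(Z_S,G_S)+O\big(\eta^2|y-y^*|+\eta^4\big).\tag{5}
$$

Here $Z_S$ and $G_S$ are evaluated at $y=y^*$ and $\eta=0$, and

$$
H_i(Z,G)=\frac1G+\sigma\lambda_i\Big(\frac1Z-1\Big)-\gamma\lambda_i\Big(\frac Z{s_i^*}-1\Big).\tag{6}
$$

*Proof:* The field (3) is smooth in the state and in the added weights. Also, $\dot\ell_i$ vanishes identically when those weights are zero. It therefore suffices to compute first-order terms at $y^*$.

The birth rate per copy of a twin is $(\sum\pi_S/G_S)\langle1/Z\rangle^\sigma$, where the sum runs over its niches. Without rare niches, the two factors are $g_i\lambda_i$ and 1. By equilibrium, the deletion rate per copy is also $g_i\lambda_i$.

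Membership in a rare niche of weight $\pi$ has three first-order effects. It adds $\pi/G_S$ to the first factor. It adds $\sigma\pi(1/Z_S-1)/g_i$ to the second factor. It multiplies the deletion rate by $1+\gamma\pi(Z_S/s_i^*-1)/g_i$. The net change in the growth rate is $\pi H_i(Z_S,G_S)$.

The remaining first-order changes are those of $G$ in the base niches and of the normalizing factor in (3). They are the same for both twins and cancel in $\dot\ell_i$. $\square$

#### 3) GOAL

Let $\Omega=[-1/2,1/2]^d$, let $f$ be a $C^1$ vector field on $\Omega$, and let $\delta>0$. A *$\delta$-orbit* of $f$ is a piecewise $C^1$ curve with $|\dot\omega-f(\omega)|\le\delta$. We want $d$ fitness differences to follow a $\delta$-orbit after a change of time unit. This must remain true under small perturbations of (3), so that it transfers to the stochastic algorithm.

### B. DERIVATION

#### 1) CHAINS WITH UNEQUAL INFLUENCE

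Let $a$ and $b$ be split rules of types I and II. A *plain tie* consists of the niches $\{a^+,b^-\}$ and $\{a^-,b^+\}$, each of weight $\eta^2$. A *loaded tie* is the same, with $\bar b$ added to both niches.

Put $v=(1+y_b^*)/2$. Let $(Z,G)=(v,v)$ for a plain tie and $(Z,G)=(v+y_{\bar b}^*,\,v+F_{\bar b}^*)$ for a loaded tie. By (4), the two niches have totals $Z\pm(u_a-u_b)/2$ and $G\pm(u_a-u_b)/2$. Up to $O(|u_a-u_b|^2)$, the tie therefore contributes $-k_a(u_a-u_b)$ to the sum in (5) for $a$, and $-k_b(u_b-u_a)$ for $b$, where

$$
k_i=-(\partial_Z+\partial_G)H_i=\frac1{G^2}+\lambda_i\Big(\frac\sigma{Z^2}+\frac\gamma{s_i^*}\Big)>0.
$$

Let $r_0$ and $r_1$ be the values of $k_a/k_b$ for plain and loaded ties.

**Lemma 3:** The ratio $\rho=r_1/r_0$ is greater than 1.

*Proof:* For $\gamma=1$ we have $G=Z$ and

$$
\frac{k_a}{k_b}=\frac{1+\sigma+Z^2}{1+\sigma+8Z^2/9}.
$$

This increases strictly with $Z$, and loading raises $Z$ from $7/8$ to $13/8$. For $\gamma=0$ we have $k_a/k_b=(1+q)/(1+\lambda_bq)$ with $q=G^2/Z^2$. This decreases strictly with $q$, because $\lambda_b>1$. Loading lowers $q$ from 1, because $F_{\bar b}^*<y_{\bar b}^*$. $\square$

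A *chain* consists of split rules $a_0,b_0,a_1,b_1,\dots,a_L,b_L$ from distinct components. We join $a_l$ to $b_l$ by a loaded tie and $b_l$ to $a_{l+1}$ by a plain tie. Define the *influences*

$$
c_{a_l}=\frac{\rho^l}{1+\rho+\dots+\rho^L},\qquad c_{b_l}=r_1c_{a_l}.
$$

They satisfy $c_ak_a=c_bk_b$ on every tie, like the detailed-balance weights of a birth–death chain.

Take $d$ disjoint chains. Let $\Lambda$ be the Laplacian of the graph of ties with edge weights $c_ak_a$, and let $W=u^\top\Lambda u$. The total contribution $R_i$ of the ties to the sum in (5) satisfies

$$
c_iR_i=-(\Lambda u)_i+O(W).\tag{7}
$$

The entries of $\Lambda u$ sum to zero on each chain. Accordingly, we define the *value* $\omega_j$ of chain $j$ by

$$
\Psi(\omega_j)=\sum_{i\in\text{chain }j}c_i\ell_i,\qquad
\Psi(\omega)=2\operatorname{artanh}\omega+2r_1\operatorname{artanh}(\omega/y_b^*).\tag{8}
$$

The function $\Psi$ maps $(-y_b^*,y_b^*)$ onto $\mathbb R$, has $\Psi'\ge2$, and does not depend on $L$. If all $u_i$ on chain $j$ agree, then $\omega_j$ is their common value. In general, monotonicity places $\omega_j$ between their minimum and maximum.

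The *balanced state* $\zeta(\omega)$ is the state with $y=y^*$ and $u_i=\omega_j$ throughout chain $j$. It is defined on a neighborhood of $\Omega$, because $y_b^*>2/3$.

#### 2) PROGRAMMING A VECTOR FIELD

Let $P_1,\dots,P_d$ be polynomials of degree at most $D<L$, and let $\|P\|$ be the sum of the absolute values of all their coefficients. Add $B\ge2$ unsplit type I rules as *ballast*. Add one more, which joins no rare niche and serves as rule 0 of the OR problem.

For a type I rule, (6) gives

$$
H(v):=H_a(v,v)=\frac{1+\sigma}v-\gamma v+\gamma-\sigma .
$$

In all three variants, neither $H$ nor any of its derivatives vanishes for $v\ge3$.

Consider a monomial $q\,\omega_{j_1}\cdots\omega_{j_h}$ of $P_j$. Indices may repeat, and $h=0$ is allowed. Put $v_h=B+1+h/2$ and $q'=q/H^{(h)}(v_h)$. For each $(e_1,\dots,e_h)\in\{\pm1\}^h$, set $e=\operatorname{sign}(q')\,e_1\cdots e_h$ and add a niche containing

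- the twin $a_l^{e_l}$ of chain $j_l$, for $l=1,\dots,h$;
- the twins $a_L^{e}$ and $a_0^{-e}$ of chain $j$;
- all ballast rules.

Give this niche the positive weight $\eta^3|q'|/(c_{a_L}-c_{a_0})$. Do this for every monomial, and let $\eta U_i$ be the total contribution of these niches to the sum in (5).

**Lemma 4:** On balanced states, as functions of $\omega\in\Omega$,

$$
\Big\|\sum_{i\in\text{chain }j}c_iU_i-P_j\Big\|_{C^1}\le C_D\|P\|\big(B^{-1}+B^{D+2}\rho^{-L}\big),\tag{9}
$$

where $C_D$ depends only on $D$.

*Proof:* By (4), the twins $a_L^e$ and $a_0^{-e}$ together contribute exactly 1 to the niche totals. Hence $Z_S=G_S=v_h+\frac12\sum_le_l\omega_{j_l}$. Through $a_L$ and $a_0$, the niches of one monomial contribute

$$
q'\sum_{e_1,\dots,e_h}e_1\cdots e_h\,H\Big(v_h+\frac12\sum_le_l\omega_{j_l}\Big)
=q\,\omega_{j_1}\cdots\omega_{j_h}\int_{[-\frac12,\frac12]^h}\frac{H^{(h)}(v_h+\sum_lx_l\omega_{j_l})}{H^{(h)}(v_h)}\,dx
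$$

to the weighted sum for chain $j$. The identity follows by applying the fundamental theorem of calculus $h$ times. From the formula for $H$, the integrand is $1+O(1/B)$ in $C^1$, with a constant depending only on $D$.

The only other contributions pass through $a_1,\dots,a_h$. Each has $C^1$ norm at most

$$
\frac{\rho^D}{\rho^L-1}\,|q'|\cdot O(B),
$$

and $|q'|=O(|q|B^{D+1})$, again with constants depending only on $D$. Summing over niches and monomials gives (9). $\square$

Choose $P_j$ to approximate $\Psi'(\omega_j)f_j(\omega)$ in $C^1$. Then choose $B$ large, and finally $L$ large. By Lemma 4, we can arrange that

$$
\tilde f_j(\omega):=\frac1{\Psi'(\omega_j)}\sum_{i\in\text{chain }j}c_iU_i(\zeta(\omega))
\quad\text{satisfies}\quad\|\tilde f-f\|_{C^1}\le\delta/2.\tag{10}
$$

Only $\eta$ remains free.

#### 3) UNIVERSALITY OF THE MODEL

We use the following form of Fenichel's theorem [19, Thm. 9.1]. Let $X_\tau$ be a sufficiently smooth family of vector fields. Suppose that $X_0$ has a manifold of equilibria whose transverse eigenvalues all have negative real parts. For small $\tau$, each compact part of this manifold continues to a locally invariant, exponentially attracting manifold, with any prescribed finite smoothness in the point and in $\tau$. The field on it is $\tau\bar X+O(\tau^2)$, also after differentiation. Here $\bar X$ is the projection of $\partial_\tau X_\tau|_{\tau=0}$ onto the tangent space along the stable subspace.

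**Theorem 2:** Let $(\sigma,\gamma)\ne(0,0)$. For every $C^1$ field $f$ on $\Omega$ and every $\delta>0$, the system constructed above has the following properties for all sufficiently small $\eta>0$.

(a) Equation (3) has a locally invariant, exponentially attracting manifold, parametrized by $\omega\in\Omega$, on which $\dot\omega=\eta^3f_\eta(\omega)$ with $\|f_\eta-f\|_{C^1}\le\delta$.

(b) Let $z(t)$ be a piecewise $C^1$ curve with the same total as $y^*$ and with $|\dot z-V(z)|\le\eta^4$. Suppose that it starts within $\eta^2$ of $\zeta(\omega^0)$, where $\omega^0$ is interior to $\Omega$. As long as its chain values $\omega(t)$ remain in $\Omega$,

$$
|\eta^{-3}\dot\omega-f(\omega)|\le\delta .
$$

In both cases $z=\zeta(\omega)+O(\eta)$, and $F_{i^+}-F_{i^-}=\omega_j+O(\eta)$ for every $i$ in chain $j$. The same statements hold for the doubled system and the product field $(f,f)$ on $\Omega\times\Omega$.

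*Proof:* We begin with (b). We work on a time interval on which $y$ is close to $y^*$ and all $|u_i|\le0.6$. The estimates below show that these two conditions cannot fail while $\omega\in\Omega$.

By Lemma 1, the base system has a positive definite quadratic Lyapunov function $Q$ of $y-y^*$. By Lemma 2,

$$
\dot Q\le-Q/M+M\eta^2\sqrt Q .
$$

Initially $Q=O(\eta^4)$, so $|y-y^*|=O(\eta^2)$ throughout. Equation (5) becomes

$$
\dot\ell=\eta^2\big(R+\eta U+O(\eta^2)\big).\tag{11}
$$

The derivatives $m_i=du_i/d\ell_i$ are bounded above and below by positive constants, and $\|\Lambda u\|_2^2\ge W/M$. From (7) and (11),

$$
\dot W=2\sum_i(\Lambda u)_im_i\dot\ell_i\le\eta^2\big(-W/M+M\sqrt W\,(W+\eta)\big).
$$

For small $\eta$, the right side is negative when $\sqrt W=4M^2\eta$. Initially $W=O(\eta^4)$, so $W=O(\eta^2)$ throughout. Thus $u_i=\omega_j+O(\eta)$ on chain $j$. With (4), this gives the assertions about $z$ and $F$.

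Now multiply (11) by $c_i$ and sum over chain $j$. The Laplacian terms cancel, which leaves

$$
\Psi'(\omega_j)\dot\omega_j=\eta^3\sum_{i\in\text{chain }j}c_iU_i(\zeta(\omega))+O(\eta^4).
$$

Together with (10), this proves (b).

For (a), first write the rare weights as $\tau w_S$ and regard the $\eta$ inside $w_S$ as a separate parameter. At $\tau=0$, the set $\{y=y^*\}$ consists of equilibria and is transversely stable by Lemma 1. Apply Fenichel's theorem and put $\tau=\eta^2$. This yields an attracting manifold on which (11) is an autonomous equation, with a remainder as smooth as we need.

Next, divide that equation by $\eta^2$. At $\eta=0$ its field is $R$, which vanishes on balanced states. Its Jacobian there is $-\operatorname{diag}(c)^{-1}\Lambda\operatorname{diag}(m)$. This matrix is similar to a symmetric negative semidefinite matrix with a $d$-dimensional kernel. Its left kernel is spanned by the restrictions of $c$ to the chains. In the coordinates (8), the projection of $U$ is therefore $\tilde f$. A second application of Fenichel's theorem gives a manifold within $O(\eta)$ of the balanced states, with $f_\eta=\tilde f+O(\eta)$ in $C^1$.

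Finally, the doubled system is the same construction with $2d$ chains and a separate ballast for each half. The proof applies to it without change. $\square$

We will use a planar *clock*. In the coordinates $x=2\omega$, it is

$$
\dot x=(1-4\|x\|_2^2)\,x+(-x_2,x_1).\tag{12}
$$

Take $\delta=1/200$, which allows an error of $0.01$ in each coordinate of (12). A $\delta$-orbit starting in the annulus $0.4\le\|x\|_2\le0.6$ stays there, since the inward radial speed of (12) exceeds $0.14$ on both boundary circles. Its angular velocity lies in $[0.9,1.1]$. Hence $\omega_1$ reaches both $0.2$ and $-0.2$ in every turn.

**Corollary 1:** The following hold in the model (3).

(a) Each variant other than $\sigma=\gamma=0$ has niche systems with an attracting periodic orbit, and niche systems with a chaotic invariant set (a suspended horseshoe).

(b) Let $\sigma=1$, and let $\phi\in(1/2,1)$ satisfy $\epsilon_\infty(\phi)>\epsilon_0$. There is an OR problem with label noise and two overlapping rules with accuracies $\phi_1>\phi_2=\phi$ and $\kappa_1>\kappa_2$, with the following property. For an open set of initial populations, $F_1-F_2$ is above $1/6$ at arbitrarily large times and below $-1/6$ at arbitrarily large times.

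*Proof:* Hyperbolic periodic orbits and horseshoes persist under $C^1$-small perturbations [20]. So (a) follows from Theorem 2(a).

For (b), apply Theorem 2(b) to the doubled system for the clock. Take the twins $a_0^\pm$ of chain 1 with action 1. Flip every label with probability $1-\phi$. Each rule then has accuracy $\phi$ or $1-\phi$, so all rules have the same $\kappa$, and it cancels in (2).

Now slightly lower the flip probability of one input that is matched by $a_0^+$ but not by $a_0^-$. A tie supplies such an input. This makes $a_0^+$ strictly more accurate. If the change is small enough, $V$ changes by less than $\eta^4$ near the balanced states. Theorem 2(b) still applies, and the claim follows from the behavior of the clock. $\square$

#### 4) THE STOCHASTIC ALGORITHM

From here on, $\sigma=\gamma=1$, and the algorithm includes the deletion penalty.

**Lemma 5:** Normalize $\Pi=1$ and $z=num/N$. Let $\mathcal D$ be a compact set of positive states on which $F_i/z_i\ge\frac12\sum_jF_j$ for all $i$. There is an $M$, depending only on the niche system and $\mathcal D$, with the following property. Under Assumptions 1 and 3, let $\beta\le1/M$ and $N\ge\beta^{-2}$. With probability at least

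$$
1-MT\exp(-\beta^{-1/2}/M),\tag{13}
$$

both statements below hold for $T$ steps or until $z$ leaves $\mathcal D$.

(i) $|\hat F_i-F_i(z)|\le M\beta^{1/4}$ for all $i$.

(ii) Place step $n$ at time $2n/N$, and linearly interpolate every $\lceil1/\beta\rceil$-th state. The resulting curve $\tilde z$ satisfies $|\tilde z-z|\le M\beta$ and $|\dot{\tilde z}-V(\tilde z)|\le M\beta^{1/4}$.

*Proof:* All martingales below are stopped on exit from $\mathcal D$. One step changes $z$ by $O(1/N)$. Rule $i$ is updated with probability $g_i$, and its mean fitness target given an update is $F_i(z)$. The error $E_n=\hat F_i-F_i(z)$ therefore obeys

$$
E_{n+1}=(1-\beta g_i)E_n+\beta\xi_n+O(1/N),\qquad E_0=0,
$$

where the $\xi_n$ are martingale differences with $|\xi_n|\le2$.

Unroll this recursion. The last terms sum to $O(1/(\beta N))=O(\beta)$. The squared coefficients of the $\xi_n$ sum to at most $\beta/g_i$. By Azuma's inequality, their contribution exceeds $\beta^{1/4}$ in absolute value with probability at most $2\exp(-g_i\beta^{-1/2}/8)$. The same argument applies to $as_i/N-s_i(z)$.

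While these errors are $O(\beta^{1/4})$, the condition on $\mathcal D$ keeps the deletion penalty inactive. The selection and deletion probabilities are then Lipschitz functions of the state and the stored values. Updates within a step change their arguments by $O(\beta)$. So the conditional mean of one increment of $z$ is

$$
\frac2N\big(V(z)+O(\beta^{1/4})\big).
$$

The centered increments, multiplied by $N$, are bounded. By Azuma's inequality, their average over a block of $\lceil1/\beta\rceil$ steps exceeds $\beta^{1/4}$ in norm with probability at most $M\exp(-\beta^{-1/2}/M)$. Within a block, $z$ moves by $O(\beta)$. A union bound gives (i), (ii), and (13). Completing the last block only changes $M$. $\square$

**Theorem 3:** Let $f$ be a $C^1$ field on $\Omega$ and let $\delta>0$. Suppose that every $\delta$-orbit starting within $\delta$ of $\omega^0$ stays in the interior of $\Omega$. There are an input distribution for an OR function, initial proportions for its OR population, $d$ pairs of rules, and constants $c,M>0$ with the following property.

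Run the standard XCS under Assumptions 1 and 3, with $\beta\le1/M$ and $N\ge\beta^{-2}$. With probability at least (13), there is a $\delta$-orbit $\omega$ starting within $\delta$ of $\omega^0$ such that, at every step $n\le T$, the $d$ differences of stored fitness are within $\delta$ of $\omega(cn/N)$.

*Proof:* Use the doubled system of Theorem 2, and obtain the initial numerosities by rounding the proportions of $\zeta(\omega^0,\omega^0)$.

By Table 1 and (4), $F_i/z_i=1+O(\eta^2)$ for all rules on balanced states. Hence these ratios are within a factor of two of each other on a fixed compact neighborhood of the balanced states. After normalization, take this neighborhood as $\mathcal D$. Fix $\eta$ so small that the curves of Theorem 2(b) stay well inside $\mathcal D$ and the errors in their fitness differences are below $\delta/2$.

For small $\beta$, the curve in Lemma 5(ii), converted to the original units, satisfies the hypotheses of Theorem 2(b). Each half of its vector of chain values is thus a $\delta$-orbit, and neither half leaves $\Omega$. The true state moves by only $O(\beta)$ per block, so by induction over blocks it never leaves $\mathcal D$. Lemma 5(i) now gives the result, with $c=2\eta^3\sum_iy_i^*/\Pi$. $\square$

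For example, take the clock and $N=\lceil\beta^{-2}\rceil$. On one fixed problem, the fitness order of two rules then reverses at least $\exp(N^{1/4}/M)$ times, with a margin of $1/6$ in each direction. The probability of this tends to one as $\beta\to0$.

#### 5) HARDNESS OF PREDICTION

An instance of *FITTER RULE* lists the inputs of an OR problem with their rational probabilities. It also gives the initial variables of the OR population, the numbers $\beta$ and $T$, and two rules. All numbers are written in binary. The standard XCS is run under Assumptions 1 and 3. It is promised that one of the two rules, with probability at least $2/3$, leads the other in stored fitness by at least $1/6$ after $T$ steps. The task is to identify that rule.

**Theorem 4:** FITTER RULE is PSPACE-hard under polynomial-time many-one reductions.

*Proof:* There is a fixed deterministic linear bounded automaton whose acceptance problem is PSPACE-complete [21]. We may assume that it always halts. Encode its configurations on a given word by $n$ bits, with $n$ linear in the word length. A machine step is then a map $\Gamma:\{0,1\}^n\to\{0,1\}^n$ in which each output depends on a bounded number of inputs. We arrange that within $2^n$ steps the computation reaches a fixed point whose first bit is the answer. Extend $\Gamma$ multilinearly to $[0,1]^n$.

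*A robust flow.* We use Branicky's two-register method [22]; see [23] for robust versions. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that is 0 on $(-\infty,0]$ and 1 on $[1/4,\infty)$. In the coordinates $(x,p,\tilde p)=2\omega$, combine the clock (12) with

$$
\dot p_j=5\vartheta(x_1)\big(\Gamma_j(\vartheta(\tilde p))-\tfrac12-p_j\big),\qquad
\dot{\tilde p}_j=5\vartheta(-x_1)\big(\vartheta(p_j)-\tfrac12-\tilde p_j\big),\tag{14}
$$

where $\vartheta$ acts coordinatewise. Bits are encoded by $\pm1/2$, and $\vartheta$ reads a bit exactly if its error is at most $1/4$. Start at $x=(-1/2,0)$ with the initial configuration in both registers, and take $\delta=1/200$.

Consider any $\delta$-orbit starting within $\delta$ of this point. A half-turn of the clock lasts less than 4 time units, and $|x_1|\ge1/4$ for more than one unit of it. During a half-turn, one register is written and the other is held. We claim that at its end the written register is within $0.05$ of its intended code and the held register is within $0.1$.

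This is true for the initial partial half-turn, in which both registers already have their intended contents. In a later half-turn, the held register drifts by at most $0.04$, so it is read exactly. The written register starts within $1.1$ of its target and ends within $1.1e^{-5}+0.04<0.05$ of it. This proves the claim. All coordinates stay at most $0.64$ in absolute value, so the orbit remains inside the cube.

Each full turn therefore applies $\Gamma$ once. After time $8(2^n+2)$, the coordinate $p_1$ stays within $0.14$ of the code of the answer. The corresponding coordinate of $\omega$ has the sign of that code and magnitude at least $0.18$. By Theorem 3, the corresponding stored fitness difference has the same sign and magnitude at least $0.175>1/6$.

*Size of the instance.* Each function $\Psi'(\omega_j)f_j(\omega)$ belongs to a fixed finite list of smooth functions of boundedly many variables. We approximate these once by rational polynomials. Thus $D=O(1)$ and $\|P\|=O(n)$, and (9) permits $B=O(n)$ and $L=O(\log n)$. The system has polynomially many rules and niches. Apart from the powers of $\eta$, its weights are rationals of polynomial bit length.

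It remains to bound the constants in Theorem 2(b) and Lemma 5. They arise from two sources.

- The first consists of derivatives of bounded order of $V$, of the coordinate changes, and of the selection and deletion probabilities. On the region used, all denominators are at least $2^{-\mathrm{poly}(n)}$, so these derivatives are at most $2^{\mathrm{poly}(n)}$.
- The second consists of the nonzero eigenvalues of $\Lambda$ and of the matrix of $Q$. We choose the latter as the solution $X$ of $A^\top X+XA=-I$, where $A$ is the rational Jacobian in Lemma 1. Both matrices are rational of polynomial bit length. Their nonzero eigenvalues therefore lie between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$.

We may thus take $\eta=2^{-\mathrm{poly}(n)}$, after which $M$ and $1/c$ in Theorem 3 are at most $2^{\mathrm{poly}(n)}$. Finally, take $\beta=2^{-\mathrm{poly}(n)}$ with a sufficiently large polynomial, $N=\beta^{-2}$, and $T=\lceil8(2^n+2)N/c\rceil$. Then (13) exceeds $2/3$. All these numbers and the initial rule variables are computable in polynomial time. $\square$

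### C. NUMERICAL EXPLANATION

For the standard XCS, the tie ratios are

$$
r_0=\frac{1593}{1544}\approx1.032,\qquad r_1=\frac{2673}{2504}\approx1.067 .
$$

A type I pair thus responds about 3% more strongly than its type II neighbor across a plain tie, and about 7% more strongly across a loaded tie. Alternating the two kinds gives $\rho\approx1.035$. With $L=100$, the pair $a_L$ has about 30 times the influence of $a_0$, although the two pairs have the same numerosities and fitness values in a balanced state.

This difference lets a niche read a chain near its weak end and drive another chain at its strong end. For $\sigma=\gamma=0$, (6) reduces to $1/G$ for every rule. All ties are then symmetric and nothing can be amplified, in agreement with Theorem 1.

## IV. DISCUSSION

The results do not contradict the theorems of Sugawara and Nakata [4]. They show that the main assumption of that work cannot simply be dropped. With relative accuracy, a finite $\theta_F$ can fail to exist even when every prediction error is known exactly. The unpredictability that motivated the assumption also has a precise form: unless P = PSPACE, no polynomial-time method predicts the fitness ranking on all instances of FITTER RULE.

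The reversals are not caused by estimation noise. A smaller $\beta$ and a correspondingly larger population make XCS follow the prescribed flow more faithfully. Moreover, the periodic orbits of Corollary 1 exclude any objective function that strictly improves along all nonstationary trajectories. A general convergence theory must therefore restrict the overlap structure or the input distribution, or settle for weaker conclusions such as time averages.

The results have four limits.

- They are worst-case results, obtained from highly nonuniform input distributions. They do not show that cycles are common on benchmarks.
- The hardness reduction uses exponentially large $N$ and $T$ and an exponentially small $\beta$.
- The accuracy difference in Corollary 1(b) is small. In the noise-free examples XCS always classifies correctly, and only the ranking and composition of the population fail to settle.
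- We prove nothing about tournament selection, positive mutation or crossover rates, or a prescribed learning rate such as $\beta=0.2$.

## V. CONCLUSION

We analyzed the feedback between fitness and numerosity in XCS under condensation with roulette-wheel selection. Among the four variants of the population model, convergence is guaranteed exactly when both fitness sharing and niche-size deletion are absent. Each of the other three can imitate any smooth flow on a cube. For small learning rates and large populations, the standard stochastic algorithm inherits this behavior on the OR function, and predicting its fitness ranking is PSPACE-hard.

The construction depends on chains along which unequal responses accumulate. It would be useful to know which overlap structures exclude such chains, and whether their absence suffices for convergence. Uniform input distributions and tournament selection are the next cases to decide.
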